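\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OS}{\mathcal{OS}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\begin{document}
\begin{center}
{\bf\large Splinets through projections -- a short proof of\\
their orthonormality and efficiency}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The splinet of Liu, Nassar and Podg\'orski is an orthonormal spline basis built
from the $B$-splines by a dyadic recursion. We derive its main properties from
one observation: projecting a $B$-spline away from the lower dyadic levels
involves only the two runs of $B$-splines adjacent to it. Orthonormality and
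logarithmic total support follow for any order and any simple knots. When the
number of knots is dyadic, we also count the inner products and bound the error
of stopping after $l$ steps. For first order splines on equally spaced knots, the
error of each element is found exactly, and the relative error of an expansion is
at most $2(2-\sqrt3)^{2^l}$, however many knots there are. This improves the
original estimates. A recurrence and an operation count of the original paper are
corrected. A further short argument gives doubly exponential decay of the
expansion error for every order and every spacing of the knots.
\end{abstract}

{\small
{\bf keywords:} $B$-splines, splinets, band matrices, cyclic reduction.

{\bf AMS:} 65D07, 65F25
}

\section{Introduction}
The $B$-splines have short supports but are not orthogonal. Their one-sided and
two-sided Gram-Schmidt orthonormalizations, see \cite{Mason,Redd}, lose the short
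supports: for $n$ equally spaced knots, the lengths add up to about a constant
times $n$ times the range of the knots. Liu, Nassar and Podg\'orski \cite{LNP}
avoided this loss by working through the $B$-splines in a dyadic order. Their
main result, contained in Propositions~5--8 and Corollary~2 of \cite{LNP}, is
that the outcome, called a {\it splinet}, is an orthonormal basis, and that for a
dyadic number of knots it has total support of order $\log n$ and costs $O(n)$
inner products. Stopping after a fixed number of steps makes the total support
bounded. For first order splines on equally spaced knots, the error so incurred
is doubly exponentially small in the number of steps.

We give a short proof of all these claims. Each element of a splinet is described
by a single orthogonal projection, and one lemma says where that projection
lives. The error analysis in \cite{LNP} uses three lemmas on the values of the
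intermediate splines at the knots, then a chain of triangle inequalities, and
finally a summation over the basis, which costs a factor of order $n$. Here the
intermediate splines are never evaluated. Pythagoras' theorem gives the error of
each element exactly, and the error of an expansion is the norm of a tridiagonal
matrix, so that the factor of order $n$ disappears. Two formulas printed in
\cite{LNP} are incorrect, and we prove their corrected forms, see
Remarks~\ref{rem:error} and~\ref{rem:count}. All numbering and comparisons refer
to the arXiv text cited. We have not examined the later journal version.

The ingredients are classical. In matrix terms, the dyadic recursion is cyclic
reduction \cite{Hockney,BGN}, or nested dissection \cite{George} of a path. Its
description as a Cholesky factorization with the indices sorted by their 2-adic
valuation is recalled in \cite[Section~3.2.2]{PP}. The closest work is by Kos,
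Podg\'orski and Wu \cite{KPW}, who relate dyadic orthogonalization to nested
dissection and orthogonalize each level against all the lower ones, as we do.
Their subject is exact factorization and its cost for a wider class of matrices.
The scalar recurrence below and its closed form solution are those of cyclic
reduction. Quadratic decay of the off-diagonal blocks, and its use for early
stopping, are known under block diagonal dominance \cite{Heller,RW}. Our
contribution is the short route from these ideas to the properties of the
splinets. We also prove an error bound for any order and any spacing of the
knots, an extension that is suggested in \cite{LNP} without proof.

Section~\ref{sec:basics} fixes the notation. The splinets are constructed in
Section~\ref{sec:splinets}, and their efficiency is the topic of
Section~\ref{sec:eff}. All proofs are in Section~\ref{sec:proofs}. They use no
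result of \cite{LNP}. Beyond the basic properties of the $B$-splines, the only
theorem quoted is their stability, and it is needed only for the extension.

\section{Basics on $B$-splines and their orthonormalization}
\label{sec:basics}
\subsection{Knots and band matrices}
Let $n\ge k\ge1$ and $\xi_0<\dots<\xi_{n+1}$. As in \cite{LNP}, the order $k$ of
a spline is its polynomial degree, and zero boundary conditions are imposed. The
$B$-splines $B_1,\dots,B_{n+1-k}$ are linearly independent in $L_2$, and $B_p$
has the support $[\xi_{p-1},\xi_{p+k}]$.

We call linearly independent vectors $x_1,\dots,x_d$ in a real Hilbert space
{\it $k$-banded} if $\langle x_p,x_{p'}\rangle=0$ for $|p-p'|>k$. The $B$-splines
are $k$-banded. Every positive definite matrix that vanishes more than $k$ places
off the diagonal is the Gram matrix of a $k$-banded system.

\subsection{Symmetric orthonormalization}
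Short lists $(z_1,\dots,z_k)$ of independent vectors are treated in \cite{LNP} by
the following procedure $\mathcal G$. Take the pairs
$(z_1,z_k),(z_2,z_{k-1}),\dots$ in turn. Orthogonalize both members with respect
to the earlier pairs, normalize them to get $u$ and $v$, and replace these by
L\"owdin's pair \cite{Lowdin}
\begin{equation}\label{eq:lowdin}
\frac1{\sqrt2}\left(\frac{u+v}{\|u+v\|}\pm\frac{u-v}{\|u-v\|}\right).
\end{equation}
If a middle entry is left, orthogonalize it with respect to the rest and
normalize it.

Since $u+v\perp u-v$, the output is an orthonormal basis of the span of the
input. Exchanging $u$ and $v$ exchanges the vectors \eqref{eq:lowdin}, so
$\mathcal G$ commutes with reversal of the list. It also commutes with linear
isometries. Since \eqref{eq:lowdin} returns $u,v$ when $u\perp v$, a unit entry
orthogonal to all the other entries is left unchanged. Apart from norms,
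$\mathcal G$ evaluates one inner product for each of the $\binom k2$ pairs of
positions.

\section{The splinets -- orthogonalization by projections}
\label{sec:splinets}
\subsection{The dyadic case}
Let $x_1,\dots,x_d$ be $k$-banded, with $d=k(2^N-1)$. For the $B$-splines, this
{\it dyadic case} means $n+1=k2^N$. Form the tuplets
$$
\bx_i=(x_{(i-1)k+1},\dots,x_{ik}),\qquad 0<i<2^N.
$$
Spans, projections and orthogonality of tuplets refer to their entries. Thus
\begin{equation}\label{eq:band}
\bx_i\perp\bx_j\quad\text{if } |i-j|\ge2.
\end{equation}
The {\it level} $\nu(i)$ is the largest $l$ for which $2^l$ divides $i$. Let
$V_l$ be the span of the tuplets of level less than $l$, so that
$\{0\}=V_0\subset\dots\subset V_N$ and $V_N$ is the span of the whole system. Let
$Q_l$ be the orthogonal projection onto $V_l^\perp$. If $\nu(i)\ge l$, no
non-trivial combination of the entries of $\bx_i$ lies in $V_l$, so the entries
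of $Q_l\bx_i$ are independent.

\begin{definition}
Put $\by_i^l=\mathcal G(Q_l\bx_i)$ for $l\le\nu(i)$, and $\by_i=\by_i^{\nu(i)}$.
The splinet $\OS=(y_1,\dots,y_d)$ is the concatenation of
$\by_1,\by_2,\dots$ For $0\le l<N$, the stopped splinet $\OS_l$ consists of the
$\by_i$ with $\nu(i)<l$ and the $\by_i^l$ with $\nu(i)\ge l$.
\end{definition}

Everything rests on the following observation.

\begin{lemma}\label{lem:local}
If $\nu(i)\ge l$, then $Q_l\bx_i$ lies in the span of the $\bx_j$ with
$|j-i|<2^l$. Hence $Q_l\bx_i\perp Q_l\bx_{i'}$ whenever $i$ and $i'$ are
multiples of $2^l$ with $|i-i'|\ge2^{l+1}$.
\end{lemma}

\begin{proposition}\label{prop:on}
For a $k$-banded system in the dyadic case:
\begin{itemize}
\item[1)] $\OS$ is an orthonormal basis of $V_N$;
\item[2)] if $x$ is an entry of $\bx_i$ and $\nu(i)>l$, then
\begin{equation}\label{eq:step}
Q_{l+1}x=Q_lx-\sum_{y\in\by_{i-2^l}\cup\,\by_{i+2^l}}\langle Q_lx,y\rangle\,y;
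\end{equation}
\item[3)] if a linear isometry $S$ satisfies $Sx_p=x_{d+1-p}$ for all $p$, then
$Sy_p=y_{d+1-p}$ for all $p$.
\end{itemize}
\end{proposition}

One step of the dyadic algorithm of \cite{LNP} applies $\mathcal G$ to the
tuplets on the lowest remaining level, and orthogonalizes each higher tuplet with
respect to its two neighbors on that level. This is exactly \eqref{eq:step}, so
$\OS$ is the splinet of \cite{LNP}. Stopping after $l$ steps and applying
$\mathcal G$ to the remaining tuplets gives $\OS_l$. Part 3) applies to the
mirror reflection of splines when the knots are symmetric about their midpoint.

\subsection{The general case}
Other dimensions are reduced in \cite{LNP} to the dyadic ones by padding the Gram
matrix.

\begin{corollary}\label{cor:pad}
Let $\mathbf H$ be the Gram matrix of any $k$-banded system. Enlarge the system
so that its Gram matrix becomes $\operatorname{diag}(\mathbf I,\mathbf H,\mathbf I)$
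and has size $k(2^N-1)$. The matrix whose columns hold the coefficients of the
resulting splinet has the form $\operatorname{diag}(\mathbf I,\mathbf P,\mathbf I)$,
and $\mathbf P^\top\mathbf H\mathbf P=\mathbf I$.
\end{corollary}

For the $B$-splines one takes $N=\lceil\log_2((n+1)/k)\rceil$, and the splinet
is made of the orthonormal splines $\sum_pP_{pj}B_j$.

\section{Efficiency of the construction}
\label{sec:eff}
\subsection{Locality}
For the $B$-splines in the dyadic case, the {\it support interval} of an entry of
$\by_i^l$ is
$$
I_{i,l}=[\xi_{k(i-2^l)},\,\xi_{k(i+2^l)}].
$$
The {\it relative support} of a basis is the sum, over its elements, of the
lengths of these intervals, divided by $\xi_{n+1}-\xi_0$. This is how supports
are counted in \cite{LNP}: no deduction is made if a spline happens to vanish on
a part of its interval.

\begin{proposition}\label{prop:supp}
For the $B$-splines in the dyadic case, $\by_i^l$ vanishes outside $I_{i,l}$.
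Wherever the knots are placed, the relative support of $\OS$ equals
$k\log_2((n+1)/k)$, and that of $\OS_l$ is at most $k(l+2)$. For an arbitrary
$n$, the supports of the elements of the splinet have total length at most
$k\lceil\log_2((n+1)/k)\rceil(\xi_{n+1}-\xi_0)$.
\end{proposition}

The price of using $\OS_l$ as if it were orthonormal is the {\it expansion error}
$$
\varepsilon_l=\max_{f\in V_N,\ \|f\|=1}
\Big\|f-\sum_{y\in\OS_l}\langle f,y\rangle\,y\Big\|.
$$
For $k=1$ the tuplets are single splines, which we write as $y_i^l$ and $y_i$.

\begin{proposition}\label{prop:err}
Consider first order $B$-splines on equally spaced knots in the dyadic case. Put
$\rho_l=(2-\sqrt3)^{2^l}$ and $t_l=(1-\rho_l^2)/(1+\rho_l^2)$. Any two neighbors
$y_i^l$, $y_{i+2^l}^l$ have the inner product $h_l$, where
\begin{equation}\label{eq:h}
h_0=\frac14,\qquad h_{l+1}=-\frac{h_l^2}{1-2h_l^2},\qquad
|h_l|=\frac{\rho_l}{1+\rho_l^2}.
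\end{equation}
For $0\le l<N$ and $r=\nu(i)\ge l$,
\begin{equation}\label{eq:err}
\|y_i-y_i^l\|^2=2\left(1-\sqrt{t_l/t_r}\right)\le2\rho_l^2,
\qquad \varepsilon_l\le2\rho_l.
\end{equation}
For $r=l+1$, the squared distance equals $4h_l^2/\big(1+\sqrt{1-2h_l^2}\big)$.
\end{proposition}

\begin{remark}\label{rem:error}
These estimates imply the inequalities in Proposition~6 and Corollary~2 of
\cite{LNP}. Put
$$
q=\frac{2(2\sqrt2-1)}{15}\approx0.2438,\qquad
b_{l,r}=\frac{\sqrt{2(4-\sqrt{14})}}{2q}\;q^{2^l}\sum_{s=0}^{r-l-1}q^{2^s}.
$$
The bounds given there are $b_{l,r}$ for the distance at a level $r>l$, and
$\sum_{r=l+1}^{N-1}2^{N-r-1}b_{l,r}$ for the expansion error (not squared, as in
the proof of that corollary). They are stated for splines already orthogonalized
with respect to the level $l$, that is, for $\OS_{l+1}$. Since $\rho_1<0.3q$, we
have $\rho_{l+1}<0.3q^{2^l}$. The distance is zero for $r=l+1$, and for
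$r\ge l+2$ it is below $0.43q^{2^l}$, while $b_{l,r}>0.44q^{2^l}$. The expansion
error is zero unless $N\ge l+3$. It is then below $0.6q^{2^l}$, while the sum is
at least $2b_{l,l+1}>0.7q^{2^l}$.

The identity for $r=l+1$ also appears in \cite{LNP}, but it needs two
corrections. It concerns $\OS_l$ and not $\OS_{l+1}$, and the recurrence printed
for $h_l$, which does not give $h_1=-1/14$, must be replaced by \eqref{eq:h}. For
$\OS_l$, the identity shows that the rate $\rho_l$ is exact, so it cannot be
replaced by the smaller $q^{2^l}$.
\end{remark}

The next result goes beyond those of \cite{LNP} and is not used in proving them.

\begin{proposition}\label{prop:gen}
Consider a $k$-banded system in the dyadic case whose Gram matrix has the
spectral condition number at most $\kappa$. Then
$$
\varepsilon_l\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2^l},
\qquad 0\le l<N.
$$
For the $B$-splines in the dyadic case, with arbitrarily spaced knots, this bound
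holds with a constant $\kappa$ that depends only on $k$.
\end{proposition}

\subsection{Computational cost}
Following \cite{LNP}, we count inner products and leave out normalizations.

\begin{proposition}\label{prop:count}
For the $B$-splines in the dyadic case, the algorithm evaluates
$$
\frac{5k-1}2\,(n+1-k)-2k^2\log_2\frac{n+1}k
$$
inner products.
\end{proposition}

\begin{remark}\label{rem:count}
The cost of a single step agrees with the proof of Proposition~8 in \cite{LNP},
but the steps are summed incorrectly there. The printed total has the leading
coefficient $(5k-1)/4$. For $k=1$ and $n=3$ it equals $-7/4$, whereas two inner
products are used. The linear rate in $n$ is unaffected.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Deleting the multiples of $2^l$ breaks the indices into runs of consecutive
integers. By \eqref{eq:band}, different runs span orthogonal subspaces, whose sum
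is $V_l$, and $\bx_i$ is orthogonal to all runs but the two adjacent to $i$. Its
projection onto $V_l$ therefore lies in the span of these two, which is the first
claim. If $|i-i'|\ge2^{l+1}$, then $|j-i|<2^l$ and $|j'-i'|<2^l$ force
$|j-j'|\ge2$, so the second claim follows from \eqref{eq:band}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:on}]
The $\by_i$ of level $l$ span $W_l=Q_lV_{l+1}$, the orthogonal complement of
$V_l$ in $V_{l+1}$. By the lemma they are mutually orthogonal, so their entries
form an orthonormal basis of $W_l$. This gives 1). Next, $Q_{l+1}x$ is $Q_lx$
minus its projection onto $W_l$, to which only $\by_{i\pm2^l}$ contribute, again
by the lemma. This gives 2). Finally, $S$ sends $\bx_i$ to the reversal of
$\bx_{2^N-i}$, which has the same level. So $S$ preserves each $V_l$ and commutes
with $Q_l$ on $V_N$. As $\mathcal G$ commutes with $S$ and with reversal, 3)
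follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pad}]
An added vector $e$, in a tuplet of level $l$, is a unit vector orthogonal to all
the other $x_p$. Hence $Q_le=e$, it is orthogonal to the other $Q_lx_p$, and
$\mathcal G$ leaves it unchanged. So $e$ keeps its place in the splinet. Its
coefficient in any other element $y$ is $\langle y,e\rangle=0$. This is the block
form, and $\mathbf P^\top\mathbf H\mathbf P=\mathbf I$ expresses orthonormality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supp}]
The tuplet $\bx_j$ vanishes outside $[\xi_{k(j-1)},\xi_{k(j+1)}]$, so the first
claim follows from the lemma. The intervals $I_{i,l}$ with $\nu(i)=l$ tile the
range of the knots. Thus each level contributes $k$, and all the levels $kN$. The
intervals $I_{i,l}$ with $\nu(i)>l$ do not overlap. So in $\OS_l$ the levels
$0,\dots,l$ contribute $k(l+1)$ and all the others together at most $k$. For an
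arbitrary $n$, repeat each end knot once for every vector added at that end, and
renumber. By Corollary~\ref{cor:pad}, the splines of the splinet involve no added
vector, so the same tiling gives the bound $kN$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:err}]
For the knot spacing $\delta$ we have $\|B_i\|^2=2\delta/3$ and
$\langle B_i,B_{i+1}\rangle=\delta/6$, so $h_0=1/4$. Suppose that all neighbors
at the stage $l$ have the inner product $h_l$. For $\nu(i)>l$, formula
\eqref{eq:step} and Pythagoras' theorem give
\begin{equation}\label{eq:pyth}
Q_{l+1}y_i^l=y_i^l-h_l\,(y_{i-2^l}+y_{i+2^l})=\sqrt{1-2h_l^2}\;y_i^{l+1}.
\end{equation}
For $i'=i+2^{l+1}$, the lemma shows that $y_{i'}^l$ is orthogonal to $y_i^l$ and
to $y_{i-2^l}$. Hence
$$
(1-2h_l^2)\,\langle y_i^{l+1},y_{i'}^{l+1}\rangle
=\langle Q_{l+1}y_i^l,\,y_{i'}^l\rangle=-h_l^2,
$$
which is the recurrence. The map $h\mapsto h^2/(1-2h^2)$ sends $\rho/(1+\rho^2)$
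to $\rho^2/(1+\rho^4)$, and $\rho_0/(1+\rho_0^2)=1/4$. This proves \eqref{eq:h}.

It follows that $1-2h_l^2=(1+\rho_l^4)/(1+\rho_l^2)^2=t_l/t_{l+1}$. Iterating
\eqref{eq:pyth} gives $Q_ry_i^l=\sqrt{t_l/t_r}\,y_i$, so the unit vectors $y_i$
and $y_i^l$ have the inner product $\sqrt{t_l/t_r}$. This yields both formulas
for their distance. The bound holds because $t_l/t_r\ge t_l\ge(1-\rho_l^2)^2$.

Let the columns of the square matrix $\mathbf Y$ be the coordinates of $\OS_l$ in
an orthonormal basis of $V_N$. The matrix $\mathbf Y\mathbf Y^\top$ has the same
eigenvalues as the Gram matrix $\mathbf H_l=\mathbf Y^\top\mathbf Y$ of $\OS_l$.
Thus, in the spectral norm,
\begin{equation}\label{eq:gram}
\varepsilon_l=\|\mathbf Y\mathbf Y^\top-\mathbf I\|=\|\mathbf H_l-\mathbf I\|.
\end{equation}
The elements of level less than $l$ are orthonormal and lie in $V_l$, while the
others are orthogonal to $V_l$. So, by the lemma, each row of the symmetric
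matrix $\mathbf H_l-\mathbf I$ has at most two non-zero entries, both equal to
$h_l$. Therefore $\varepsilon_l\le2|h_l|\le2\rho_l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The $i$th tuplet undergoes \eqref{eq:step} exactly $\nu(i)$ times, at $2k^2$
inner products each time, and $\mathcal G$ once. Since
$\sum_i\nu(i)=\sum_{l=1}^{N-1}(2^{N-l}-1)=2^N-1-N$, the total is
$2k^2(2^N-1-N)+\binom k2(2^N-1)$. Now substitute $k2^N=n+1$.
\end{proof}

This completes the proof of the main result of \cite{LNP}. It remains to prove
the extension. The comparison of $u+w$ with $u-w$ used below is the familiar
argument for Wielandt's inequality, see \cite[Section~7.4]{HJ} for that
inequality.

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
As $\OS_{N-1}=\OS$, only the stages $l<N-1$ matter. Let $U_l$ be the span of the
$\by_i^l$ with $\nu(i)>l$. By the lemma, $\OS_l$ is a union of orthonormal bases
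of $V_l$, $W_l$ and $U_l$, and the last two spaces are orthogonal to the first.
Identity \eqref{eq:gram}, which holds for any system, then shows that
$\varepsilon_l$ is the maximum of $\langle u,w\rangle$ over the unit vectors
$u\in U_l$ and $w\in W_l$. For a maximizing pair,
$\|u\pm w\|^2=2\pm2\varepsilon_l$.

For $l=0$, the coefficients of $u+w$ and $u-w$ in the basis $(x_p)$ differ only
in their signs. Hence $\|u+w\|^2\le\kappa\|u-w\|^2$, that is,
$\varepsilon_0\le(\kappa-1)/(\kappa+1)$.

Write a maximizing pair at the stage $l+1$ as $u=Q_{l+1}f$ and $w=Q_{l+1}g$,
where $f$ combines the $\by_i^l$ with $\nu(i)>l+1$ and $g$ those with
$\nu(i)=l+1$. Then $f,g\in U_l$, and $f\perp g$ by the lemma. On $U_l$, the map
$Q_{l+1}$ subtracts the projection onto $W_l$, which has the norm $\varepsilon_l$
there. Consequently,
$$
(1-\varepsilon_l^2)\|u+w\|^2\le(1-\varepsilon_l^2)\|f+g\|^2
=(1-\varepsilon_l^2)\|f-g\|^2\le\|u-w\|^2,
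$$
that is, $\varepsilon_{l+1}\le\varepsilon_l^2/(2-\varepsilon_l^2)$. The map
$\varepsilon\mapsto\varepsilon^2/(2-\varepsilon^2)$ is increasing on $[0,1]$ and
sends $2\rho/(1+\rho^2)$ to $2\rho^2/(1+\rho^4)$. Since
$(\kappa-1)/(\kappa+1)=2\rho/(1+\rho^2)$ for
$\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the bound follows by induction.

Multiplying the $x_p$ by positive numbers does not change $\OS_l$. De Boor's
stability theorem, see \cite{dB} and \cite[Chapter~5, Section~4]{DL}, states that
there is a constant $D_k$, depending only on $k$, such that the $B$-splines in
their usual normalization satisfy
$$
D_k^{-2}\sum_pc_p^2\le
\Big\|\sum_pc_p\sqrt{\frac{k+1}{\xi_{p+k}-\xi_{p-1}}}\,B_p\Big\|^2\le\sum_pc_p^2
$$
for all knots and all real $c_p$. So for the $B$-splines one may take
$\kappa=D_k^2$.
\end{proof}

\end{document}
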